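# SHARP LIMITS OF SIMULTANEOUS GENERALIZED SCHUR METHODS FOR THE PARTIALLY SYMMETRIC CANONICAL POLYADIC DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a partially (Hermitian) symmetric Canonical Polyadic Decomposition (CPD) with a square nonsingular factor matrix can be computed from the unitary matrices of a least-squares Simultaneous Generalized Schur Decomposition (SGSD). Let $\kappa$ be the condition number of the factor matrix, and let the third factor matrix have k-rank at least two. First we show that a single LU factorization yields a squared residual within a factor $(\kappa^2+\kappa^{-2})^2/4+o(1)$ of the optimum as the noise tends to zero. Next, we show that no way of computing the triangular factors has a better worst-case constant over all sizes. A loss of order $\kappa^4$ occurs already at rank four. Finally, under white complex symmetric noise, the Schur vectors are shown to be inconsistent as the number of slices grows whenever the columns of the factor matrix are not orthogonal.

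**Key words.** tensor, canonical polyadic decomposition, simultaneous generalized Schur decomposition, partially symmetric tensor, approximation ratio, Hilbert's inequality.

## 1. Introduction

The SGSD was introduced for a partially symmetric CPD in [10] and extended to the unsymmetric CPD in [5]. Methods based on it have two stages. The first finds unitary matrices $Q$ and $Z$ that make the slices as triangular as possible. The second recovers the factor matrices.

Sørensen, De Lathauwer, Comon, Icart and Deneire [9] proposed new second stages, called SGSD2-CP and SGSD3-CP. In their partially symmetric versions [9, §§7.2–7.3], each column of the factor matrix is $Q$ times a column of an upper triangular matrix, or $Z$ times a column of a lower triangular one. We ask how much can still be gained by computing these triangular matrices in a better way.

For square factor matrices and small noise, the worst-case answer is the constant
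$$\beta(\kappa)=\tfrac14\left(\kappa^2+\kappa^{-2}\right)^2 .$$
A second stage that never looks at the data loses at most the factor $\beta(\kappa)+o(1)$ against the best CPD fit (Theorem 3.3). No second stage of the above form has a smaller constant valid for all sizes, even if the first stage is solved to global optimality (Theorem 4.3). The examples behind this lower bound have a third factor matrix with full column rank but nearly collinear columns. The lower bound does not concern methods that discard $Q$ and $Z$, such as SGSD1-CP or a subsequent iterative refinement.

The closest earlier results are the first-order perturbation analysis of the SGSD in [5] and the perturbation bounds for joint triangularizers in [4]. The instability theorem in [2] concerns algorithms that obtain a factor matrix from a single pencil, and the Schur method in [6] also works with a single pencil. To our knowledge, no sharp bound on the loss of fit was known for the least-squares SGSD of all slices. We use three classical ideas: parallel sums [1], the Kantorovich bound for least squares with incorrect weights (see [3]), and the extremal sequences for Hilbert's inequality [7, Ch. IX].

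The remainder of this section fixes notation. Section 2 compares the SGSD and CPD cost functions. Sections 3 and 4 prove the upper and lower bound, respectively. Section 5 deals with random symmetric noise, and section 6 concludes.

**1.1. Notation.** The symbol $\star$ denotes either the transpose or the conjugate transpose. Sections 2–4 hold for both choices. Matrices and tuples of matrices carry the real inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^HY)$, with Frobenius norm $\|\cdot\|$. Operators on matrices are written in sans serif and act on tuples slice by slice. For a tuple $t=(T_1,\dots,T_K)$, the fiber $t_{ij}\in\mathbb C^K$ collects the $(i,j)$ entries.

We write $\operatorname{off}(X)$ and $\operatorname{low}(X)$ for the off-diagonal and the strictly lower triangular part of $X$. The spectral condition number of $A$ is $\kappa(A)$, and its $r$th column is $a_r$. The diagonal matrix $D_k(C)$ holds row $k$ of $C$. The condition $k(C)\ge2$ means that any two columns of $C$ are linearly independent. Throughout, $R\ge2$.

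**1.2. Partially symmetric CPD.** A tensor $\mathcal X$ with slices $X_1,\dots,X_K\in\mathbb C^{R\times R}$ is called *partially symmetric* if $X_k^\star=X_k$ for all $k$. For $A\in\mathbb C^{R\times R}$, the CPD residual with optimal third factor matrix is
$$f(A)=\sum_{k=1}^K\ \min_{D\text{ diagonal}}\|X_k-ADA^\star\|^2 .$$
For $\star=H$ the third factor matrix can be taken real. The partial Hermitian symmetry of [9, §8] reduces to this case when each slice is replaced by its Hermitian real and imaginary parts.

**1.3. SGSD.** For unitary $Q,Z\in\mathbb C^{R\times R}$, the SGSD residual is
$$g(Q,Z)=\sum_{k=1}^K\ \min_{T\text{ upper triangular}}\|X_k-QTZ^\star\|^2 .$$
Minimizers always mean global minimizers. Every matrix has a QR and a QL factorization, so $\min g\le\inf f$.

We call $\tilde A$ *adapted* to $(Q,Z)$ if, for some $h\in\{0,\dots,R\}$,
$$\tilde a_r\in\operatorname{span}(q_1,\dots,q_r)\ \ (r\le h),\qquad \tilde a_r\in\operatorname{span}(z_r,\dots,z_R)\ \ (r>h).\tag{1.1}$$
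The partially symmetric SGSD2-CP and SGSD3-CP methods return adapted matrices with $h=\lfloor(R+1)/2\rfloor$.

## 2. Link between SGSD and partially symmetric CPD

A pair $(Q,Z)$ is *compatible* with a nonsingular matrix $A$ if $Q^HA$ is upper triangular and $Z^HA$ is lower triangular. It is *regular* if the leading principal minors of $Z^HQ$ are nonzero.

If the pair is compatible with $A$, then $Z^HQ=(Z^HA)(Q^HA)^{-1}$ is an LU factorization, so the pair is regular. Conversely, a regular pair has an LU factorization $Z^HQ=LT$ and is compatible with
$$\hat A=ZL=QT^{-1}.\tag{2.1}$$
This matrix is unique up to column scaling.

For a pair compatible with $A$, the sets $\{QTZ^\star\}$ and $\{ATA^\star\}$, with $T$ upper triangular, coincide. We therefore write $g(A)$ for $g(Q,Z)$.

Let $\mathcal S$ be the real vector space of matrices $B=B^\star$ with zero diagonal. For nonsingular $A$, define the positive definite operator $\mathsf M$ by
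$$\langle X,\mathsf MX\rangle=\|AXA^\star\|^2 .$$
For an ordering $\pi$ of $\{1,\dots,R\}$, let $AP_\pi$ list the columns of $A$ in that order. Let $\mathsf J_\pi$ multiply entry $(i,j)$ by $1$ if $i$ precedes $j$, by $-1$ if $j$ precedes $i$, and by $0$ if $i=j$. The subscript is omitted for the natural ordering.

**LEMMA 2.1.** *Define positive definite operators on $\mathcal S$ by*
$$\mathsf F^{-1}=\operatorname{off}\circ\,\mathsf M^{-1},\qquad \mathsf G_\pi^{-1}=\mathsf F^{-1}+\mathsf J_\pi\mathsf M^{-1}\mathsf J_\pi .\tag{2.2}$$
*If $\mathcal X$ is partially symmetric and $e=\big(\operatorname{off}(A^{-1}X_kA^{-\star})\big)_{k=1}^K$, then*
$$f(A)=\langle e,\mathsf Fe\rangle,\qquad g(AP_\pi)=\langle e,\mathsf G_\pi e\rangle .$$

*Proof.* It suffices to treat one slice and the natural ordering. The map $X\mapsto AXA^\star$ preserves the $\star$-symmetric and the $\star$-skew matrices. These two spaces are therefore orthogonal also for the form $\mathsf M$.

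The inverse of a Schur complement is the corresponding block of the inverse. Hence, for $B\in\mathcal S$,
$$\min_D\|A(B+D)A^\star\|^2=\langle B,\mathsf FB\rangle,\qquad \min_D\|A(\mathsf JB+D)A^\star\|^2=\langle B,\mathsf HB\rangle,$$
where $D$ is diagonal and $\mathsf H^{-1}=\mathsf J\mathsf M^{-1}\mathsf J$ on $\mathcal S$. The first identity gives $f$.

Every strictly upper triangular matrix equals $B+\mathsf JB$ for a unique $B\in\mathcal S$, and $\mathsf JB$ is $\star$-skew. Separating symmetric and skew parts gives
$$g(A)=\min_{B\in\mathcal S}\ \langle e-B,\mathsf F(e-B)\rangle+\langle B,\mathsf HB\rangle.\tag{2.3}$$
This minimum equals $\langle e,(\mathsf F^{-1}+\mathsf H^{-1})^{-1}e\rangle$. □

**PROPOSITION 2.2.** *Let $\mathcal X$ be partially symmetric and let $A$ be nonsingular with $\kappa(A)\le\kappa$. Then*
$$(1+\kappa^{-4})\,g(A)\le f(A)\le(1+\kappa^4)\,g(A).\tag{2.4}$$
*In particular, if a minimizer of $g$ is regular, then $f(\hat A)\le(1+\kappa(\hat A)^4)\inf f$.*

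*Proof.* Scale $A$ so that its singular values lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Both summands of $\mathsf G_\pi^{-1}$ in (2.2) then have spectrum in $[\kappa^{-2},\kappa^2]$. Thus
$$\mu\,\mathsf F\preceq\mathsf G_\pi\preceq(1-\mu)\,\mathsf F,\qquad \mu=(1+\kappa^4)^{-1},\tag{2.5}$$
which gives (2.4). The last claim follows from $\min g\le\inf f$. □

Both constants in (2.4) will turn out to be sharp. Proposition 2.2 also implies that, under partial symmetry, a nondegenerate exact SGSD is already a CPD. Unlike [9, Prop. 2.2], the next statement does not assume that $\mathcal X$ has rank $R$.

**PROPOSITION 2.3.** *Let $X_k=X_k^\star=QT_kZ^\star$ with $Q,Z$ unitary and $T_k$ upper triangular. Let $c_r$ collect the $r$th diagonal entries of the $T_k$. For all $i\ne j$, assume that $c_i,c_j$ are linearly independent if $\star=T$, and that $c_i,c_j^*$ are linearly independent if $\star=H$. Then $(Q,Z)$ is regular and $f(\hat A)=0$.*

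*Proof.* Take a Bruhat factorization $Z^HQ=LPT$, with $L$ lower triangular, $T$ upper triangular and $Pe_j=e_{p(j)}$. For $B=QT^{-1}$ we obtain
$$B^{-1}X_kB^{-\star}=(TT_kL^{-\star})P .$$
The $(i,j)$ fiber of this tuple vanishes for $i>p(j)$, and it is a nonzero multiple of $c_i$ for $i=p(j)$. By symmetry the $(j,p(j))$ fiber is nonzero, so $j\le p(p(j))$ for every $j$. Hence $p$ is an involution.

The $(j,p(j))$ fiber is now proportional both to $c_j$ and to $c_{p(j)}$, the latter conjugated if $\star=H$. The assumption forces $p(j)=j$. The pair is thus regular, and (2.4) gives $f(\hat A)=0$. □

Symmetry is essential here. The slices $I_2$, $\operatorname{diag}(1,2)$ and $e_1e_2^T$ are triangular with independent diagonal fibers, but they form a tensor of rank three.

## 3. SGSD-LU

We call the following method SGSD-LU: minimize $g$, factor $Z^HQ=LT$, and return $\hat A=ZL$. Its second stage takes $O(R^3)$ operations.

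We analyze it near a partially symmetric tensor $\mathcal X_0$ with slices
$$AD_k(C)A^\star,\qquad A\text{ nonsingular},\quad k(C)\ge2 .\tag{3.1}$$
Below, $\mathcal X_n\to\mathcal X_0$ are partially symmetric tensors with cost functions $f_n$ and $g_n$. The first lemma localizes the solutions.

**LEMMA 3.1.** *(a) If $f_n(A_n)\to0$, then $A_n\to A$ up to column permutation and scaling.*

*(b) If $g_n(Q_n,Z_n)\to0$, then each accumulation point of $(Q_n,Z_n)$ is compatible with some $AP_\pi$.*

*Proof.* Since $k(C)\ge2$, two generic linear combinations $X=ADA^\star$ and $X'$ of the slices of $\mathcal X_0$ are such that $X$ is nonsingular and $X'X^{-1}=A\Lambda A^{-1}$ has simple eigenvalues.

(a) The same combinations $\hat X_n,\hat X_n'$ of the fitted slices converge to $X,X'$. For large $n$, the columns of $A_n$ therefore form an eigenbasis of $\hat X_n'\hat X_n^{-1}$. Eigenvectors of simple eigenvalues vary continuously.

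(b) An accumulation point $(Q,Z)$ gives an exact SGSD of $\mathcal X_0$. Then $Q^HX'X^{-1}Q$ is upper triangular, so $Q^HAP_\pi$ is upper triangular for some $\pi$. The matrix
$$Q^HXZ^{-\star}=(Q^HAP_\pi)(P_\pi^TDP_\pi)(Z^HAP_\pi)^\star$$
is upper triangular and nonsingular. Hence $Z^HAP_\pi$ is lower triangular. □

Up to column scaling, every matrix near $A$ equals $A(I+\Delta)$, where $\Delta$ is small and has zero diagonal. Let $e_n(\Delta)$ be the tuple of Lemma 2.1 for $\mathcal X_n$ and $A(I+\Delta)$. Put
$$\mathsf L\Delta=\big(\Delta D_k(C)+D_k(C)\Delta^\star\big)_{k=1}^K,\qquad (\mathsf L\Delta)_{ij}=\Delta_{ij}c_j+(\Delta^\star)_{ij}c_i .$$
Since $k(C)\ge2$, the map $\mathsf L$ is injective. Its range is
$$\mathcal T_C=\{t\in\mathcal S^K:\ t_{ij}\in\operatorname{span}_{\mathbb C}(c_i,c_j)\}.$$
The derivative of $e_n(\Delta)$ in $\Delta$ is continuous in the tensor and in $\Delta$, and it equals $-\mathsf L$ at $(\mathcal X_0,0)$. So for $\Delta_n,\Delta_n'\to0$,
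$$e_n(\Delta_n')-e_n(\Delta_n)=-\mathsf L(\Delta_n'-\Delta_n)+o(\|\Delta_n'-\Delta_n\|).\tag{3.2}$$
The operators $\mathsf F$ and $\mathsf G_\pi$ depend continuously on the factor matrix. From now on they are evaluated at $A$.

**LEMMA 3.2.** *Let $(Q_n,Z_n)$ minimize $g_n$. Suppose that $\Delta_n\to0$, $0<\varepsilon_n\to0$ and $e_n(\Delta_n)/\varepsilon_n\to y$. Then, along a subsequence, $(Q_n,Z_n)$ is compatible with $A(I+\hat\Delta_n)P_\pi$ for a fixed $\pi$, and*
$$(\hat\Delta_n-\Delta_n)/\varepsilon_n\to\hat\Delta,\qquad e_n(\hat\Delta_n)/\varepsilon_n\to\hat y=y-\mathsf L\hat\Delta .$$
*The pair $(\pi,\hat y)$ minimizes $\langle z,\mathsf G_{\pi'}z\rangle$ over all orderings $\pi'$ and all $z\in y+\mathcal T_C$.*

*Proof.* We have $\min g_n\le g_n(A(I+\Delta_n))=O(\varepsilon_n^2)$. Regularity is an open condition, and the LU factorization is continuous. Lemma 3.1(b) therefore gives the compatibility, with $\hat\Delta_n\to0$.

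By Lemma 2.1, $e_n(\hat\Delta_n)=O(\varepsilon_n)$. By (3.2) and the injectivity of $\mathsf L$, we get $\hat\Delta_n-\Delta_n=O(\varepsilon_n)$, and the limits exist along a subsequence.

For the last claim, compare $\min g_n$ with $g_n(A(I+\Delta_n+\varepsilon_n\Delta)P_{\pi'})$ for arbitrary $\Delta$ and $\pi'$. Divide by $\varepsilon_n^2$ and pass to the limit. □

**THEOREM 3.3.** *Let $\mathcal X_0$ satisfy (3.1) with $\kappa(A)\le\kappa$, and let $\delta>0$. For every partially symmetric $\mathcal X$ sufficiently close to $\mathcal X_0$, every minimizer of $g$ is regular and*
$$f(\hat A)\le(\beta(\kappa)+\delta)\,\inf f .$$

*Proof.* Suppose the claim fails along a sequence $\mathcal X_n\to\mathcal X_0$. By Lemma 3.1(b), the minimizers are eventually regular and $f_n(\hat A_n)\to0$. So there are matrices $A_n$ with
$$f_n(\hat A_n)>(\beta(\kappa)+\delta)f_n(A_n).\tag{3.3}$$
By Lemma 3.1(a), we may take $A_n=A(I+\Delta_n)$ with $\Delta_n\to0$. Moreover $f_n(A_n)>0$, since otherwise $\min g_n=0$ and $f_n(\hat A_n)=0$ by (2.4).

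Put $\varepsilon_n=\|e_n(\Delta_n)\|$ and apply Lemma 3.2 along a subsequence. Then $\|y\|=1$ and
$$f_n(\hat A_n)/f_n(A_n)\to\langle\hat y,\mathsf F\hat y\rangle/\langle y,\mathsf Fy\rangle .$$
In particular $\hat y\neq0$. Set $x=\mathsf F^{1/2}\hat y$, $\mathsf N=\mathsf F^{-1/2}\mathsf G_\pi\mathsf F^{-1/2}$ and $\gamma=\langle x,\mathsf Nx\rangle$. Since $\mathsf G_\pi\hat y\perp\mathcal T_C$,
$$\gamma^2=\langle y,\mathsf G_\pi\hat y\rangle^2\le\langle y,\mathsf Fy\rangle\,\|\mathsf Nx\|^2 .$$
By (2.5), $\mathsf N^2\preceq\mathsf N-\mu(1-\mu)\mathsf I$. Consequently
$$\frac{\langle\hat y,\mathsf F\hat y\rangle}{\langle y,\mathsf Fy\rangle}\le\frac{\|x\|^2\big(\gamma-\mu(1-\mu)\|x\|^2\big)}{\gamma^2}\le\frac1{4\mu(1-\mu)}=\beta(\kappa).$$
This contradicts (3.3). □

## 4. Lower bounds for every choice of the triangular factors

A lower bound has to overcome two difficulties. An adapted matrix has many free parameters left, and the minimizer of $g$ selects its own ordering of the columns. Subsection 4.1 removes the first difficulty. Subsections 4.2 and 4.3 control the ordering, for large $R$ and for $R=4$.

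### 4.1. Reduction to a linear problem

For $d_1,\dots,d_R\in\mathbb R^3$, put
$$\mathcal T_d=\{t\in\mathcal S^3:\ t_{ij}\in\mathbb C\,(d_i-d_j)\}.$$

**LEMMA 4.1.** *Let $A$ be nonsingular and $y\in\mathcal S^3$. Consider the pairs $(\pi,z)$ that minimize $\langle z,\mathsf G_\pi z\rangle$ over all orderings and all $z\in y+\mathcal T_d$. Let $\lambda$ be the least value of $\langle z,\mathsf Fz\rangle$ among them.*

*For each $\delta>0$ there is a matrix $C\in\mathbb R^{(R+4)\times R}$ of full column rank with the following property. Let*
$$X_k=A\big(D_k(C)+\varepsilon Y_k\big)A^\star,\tag{4.1}$$
*where $(Y_2,Y_3,Y_4)=y$ and the other $Y_k$ vanish. Then $f(A)=\varepsilon^2\langle y,\mathsf Fy\rangle$. For all sufficiently small $\varepsilon>0$, every $\tilde A$ adapted to a minimizer of $g$ satisfies $f(\tilde A)\ge\varepsilon^2(\lambda-\delta)$.*

*Proof.* The value of $f(A)$ follows from Lemma 2.1. Take
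$$c_r=(1,\ \eta d_r,\ \eta^2e_r)\in\mathbb R\times\mathbb R^3\times\mathbb R^R,$$
where $\eta>0$ will be small.

Fix $\eta$. Suppose that $f_n(\tilde A_n)<\varepsilon_n^2(\lambda-\delta)$ for adapted matrices along a sequence $\varepsilon_n\to0$. We may assume that $h$ in (1.1) is constant. Lemma 3.2 with $\Delta_n=0$ provides $\pi$, $\hat\Delta_n$, $\hat\Delta$ and $\hat y$.

By Lemma 3.1(a), along a subsequence the scaled $\tilde A_n$ converge to some $AP_{\pi'}$. In the limit, (1.1) says that column $r$ of $AP_{\pi'}$ is among columns $1,\dots,r$ of $AP_\pi$ if $r\le h$, and among columns $r,\dots,R$ otherwise. Induction from both ends gives $\pi'=\pi$.

Thus $\tilde A_n=A(I+\tilde\Delta_n)P_\pi$ up to scaling, and $\tilde\Delta_n=O(\varepsilon_n)$ by (3.2). Along a further subsequence $\tilde\Delta_n/\varepsilon_n\to\tilde\Delta$, and $\tilde y=y-\mathsf L\tilde\Delta$ satisfies
$$\langle\tilde y,\mathsf F\tilde y\rangle\le\lambda-\delta .\tag{4.2}$$

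By (1.1), for each $i\ne j$ at least one of the entries $(i,j)$ and $(j,i)$ of $(I+\hat\Delta_n)^{-1}(I+\tilde\Delta_n)$ is zero. Which one depends only on $\pi$ and $h$. The same entry of $\tilde\Delta-\hat\Delta$ is then zero. So every fiber of $\tilde y-\hat y$ is a multiple of a single column of $C$. If $\Pi$ sets the first slice to zero, it follows that
$$\|\Pi(\tilde y-\hat y)\|\le O(\eta)\,\|\tilde y-\hat y\|=O(\eta).\tag{4.3}$$
Here $\tilde y$ and $\hat y$ are bounded independently of $\eta$, by (4.2) and by minimality.

Now let $\eta\to0$. The plane $\operatorname{span}(c_i,c_j)$ tends to the span of $(1,0,0)$ and $(0,d_i-d_j,0)$ if $d_i\ne d_j$. Otherwise it tends to the span of $(1,0,0)$ and $(0,0,e_i-e_j)$. The limit of $\mathcal T_C$ therefore splits over the three groups of slices, and its middle part is $\mathcal T_d$.

For each of the finitely many orderings, the minimizer depends continuously on the subspace. Hence every accumulation point of $(\pi,\hat y)$ is one of the pairs in the statement, padded with zero slices. With (4.3) we obtain
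$$\langle\tilde y,\mathsf F\tilde y\rangle\ge\langle\Pi\tilde y,\mathsf F\Pi\tilde y\rangle\ge\lambda-o(1)\qquad(\eta\to0).$$
This contradicts (4.2) once $\eta$ is small enough. □

### 4.2. The sharp constant

We need a symmetric matrix that lives almost entirely in the dominant singular space of $A$, and that $\mathsf J$ moves almost entirely to the weakest one.

**LEMMA 4.2.** *There is a sequence of real symmetric matrices $\Theta,U$ and diagonal sign matrices $\Sigma=\operatorname{diag}(\sigma_i)$, $\Sigma'=\operatorname{diag}(\sigma_i')$, of growing size, such that*

1. *$\|\Theta\|_2\le1$ and $\Sigma\Theta\Sigma=-\Theta$;*
2. *$\|U\|=1$, and $u_{ij}=0$ whenever $\sigma_i'=\sigma_j'$;*
3. *$\|\Theta U-U\|\to0$ and $\|\Theta\,\mathsf JU+\mathsf JU\|\to0$.*

*Proof.* The Fourier coefficients of $\operatorname{sign}(\cos\theta)$ are $\chi_l=2\sin(\pi l/2)/(\pi l)$ for odd $l$ and zero for even $l$. The $N\times N$ Toeplitz matrix $\Theta_0=(\chi_{i-j})$ is thus a symmetric contraction. It anticommutes with $\Sigma_0=\operatorname{diag}((-1)^i)$.

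Put $p_{2a}=p_{2a+1}=(-1)^aa^{-1/2}$ for $1\le a\le m$, and $p_l=0$ otherwise. Let $U_0=(p_{|i-j|})$. All but $O(m)$ columns of $U_0$ have the form $x+x'$, where $x$ holds the whole sequence $(p_l)$ above the diagonal and $x'$ holds it below. The same column of $\mathsf JU_0$ is $x-x'$. Therefore, as $N\to\infty$,
$$\frac{\langle U_0,\Theta_0U_0\rangle-\langle\mathsf JU_0,\Theta_0\mathsf JU_0\rangle}{2\|U_0\|^2}\to\frac{\sum_{l,l'}p_lp_{l'}\chi_{l+l'}}{\sum_lp_l^2}=\frac{\displaystyle\sum_{a,a'=1}^m\frac{1}{\sqrt{aa'}\,(a+a'+\frac12)}}{\displaystyle\pi\sum_{a=1}^m\frac1a}.\tag{4.4}$$

This ratio is at most $1$. Uniformly for $\log m\le a\le m/\log m$, the sum over $a'$ is asymptotic to
$$\frac1a\int_0^\infty\frac{dt}{\sqrt t\,(1+t)}=\frac\pi a .$$
These values of $a$ carry a fraction $1-o(1)$ of the harmonic sum. So the left side of (4.4) tends to $1$ if $m\to\infty$ and $N$ grows fast enough.

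Since $\Theta_0$ is a contraction, $\|\Theta_0U_0-U_0\|$ and $\|\Theta_0\mathsf JU_0+\mathsf JU_0\|$ are then $o(\|U_0\|)$. Finally take
$$\Theta=\Theta_0\otimes I_2,\quad\Sigma=\Sigma_0\otimes I_2,\quad\Sigma'=I_N\otimes\operatorname{diag}(1,-1),\quad U\propto U_0\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
Because $U_0$ has zero diagonal, $\mathsf J$ acts on $U$ through its first Kronecker factor. □

Fix $\kappa\ge1$ and put
$$A=\kappa^{\Theta/2},\qquad V=\Sigma U\Sigma,\qquad b=\kappa^2,\qquad s=b+b^{-1}.$$
Then $\kappa(A)\le\kappa$, and $\mathsf MX=\kappa^\Theta X\kappa^\Theta$ has spectrum in $[b^{-1},b]$. Conjugation by $\Sigma$ commutes with every $\mathsf J_\pi$, and it interchanges $\mathsf M$ and $\mathsf M^{-1}$.

Write $\approx$ when the norm of the difference tends to zero along the sequence. Lemma 4.2 gives
$$\mathsf MU\approx bU,\quad\mathsf M\mathsf JU\approx b^{-1}\mathsf JU,\quad\mathsf MV\approx b^{-1}V,\quad\mathsf M\mathsf JV\approx b\,\mathsf JV .$$
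By (2.2),
$$\mathsf FU\approx bU,\qquad\mathsf FV\approx b^{-1}V,\qquad\mathsf GU\approx U/s,\qquad\mathsf GV\approx V/s.\tag{4.5}$$
For the single slices $AUA^T$ and $AVA^T$, the ratio $f(A)/g(A)$ thus tends to $bs=1+\kappa^4$ and $s/b=1+\kappa^{-4}$, respectively. Neither constant in (2.4) can be improved independently of $R$.

**THEOREM 4.3.** *Let $\kappa\ge1$ and $\delta>0$. There are an integer $R$, a real $R\times R$ matrix $A$ with $\kappa(A)\le\kappa$, a real $(R+4)\times R$ matrix $C$ of full column rank, and real symmetric matrices $Y_k$ such that the following holds for the tensor (4.1). For all sufficiently small $\varepsilon>0$, every $\tilde A$ adapted to any minimizer of $g$ satisfies*
$$f(\tilde A)\ge(\beta(\kappa)-\delta)\,f(A),\qquad f(A)>0 .$$

*Proof.* Use the matrices above. Fix $\rho>0$ and set
$$d_i=\sigma_i\sigma_i'\,(1,1,0)+\sigma_i\,(1,-1,0),\qquad y=(b^{-1}U,\,-bV,\,\rho U).\tag{4.6}$$
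If $u_{ij}\ne0$, then $d_i-d_j=\pm2(1,\sigma_i\sigma_j,0)$. Hence $(U,V,0)\in\mathcal T_d$, and $w=(U,-V,0)$ is orthogonal to $\mathcal T_d$. All members of $\mathcal T_d$ have zero third slice. In particular,
$$z_*=\left(\tfrac s2U,\,-\tfrac s2V,\,\rho U\right)\in y+\mathcal T_d .$$

We first show that every optimal ordering behaves like the natural one. For any $\pi$, conjugation by $\Sigma$ gives
$$\langle w,\mathsf G_\pi^{-1}w\rangle=\langle U,(\mathsf M+\mathsf M^{-1})U\rangle+\langle\mathsf J_\pi U,(\mathsf M+\mathsf M^{-1})\mathsf J_\pi U\rangle\le2s .$$
Every $z\in y+\mathcal T_d$ has $\langle z,w\rangle=s$ and third slice $\rho U$. Apply the Cauchy–Schwarz inequality to the first two slices and to the third. This yields
$$\langle z,\mathsf G_\pi z\rangle\ge\frac s2+\frac{\rho^2}{\langle U,\mathsf G_\pi^{-1}U\rangle}.$$
On the other hand, $\langle z_*,\mathsf Gz_*\rangle\to s/2+\rho^2/s$ by (4.5). A minimizing pair $(\pi,\hat y)$ must therefore satisfy $\langle U,\mathsf G_\pi^{-1}U\rangle\ge s-o(1)$.

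Since $\langle U,\mathsf M^{-1}U\rangle\to b^{-1}$, this means
$$\langle\mathsf J_\pi U,\mathsf M^{-1}\mathsf J_\pi U\rangle\ge b-o(1).$$
As $\|\mathsf J_\pi U\|=1$ and $\mathsf M^{-1}\preceq b\,\mathsf I$, we get $\mathsf M^{-1}\mathsf J_\pi U\approx b\,\mathsf J_\pi U$. Conjugation by $\Sigma$ then gives $\mathsf M^{-1}\mathsf J_\pi V\approx b^{-1}\mathsf J_\pi V$. So (4.5) holds with $\mathsf G_\pi$ in place of $\mathsf G$.

Next we locate $\hat y$. We have
$$\mathsf G_\pi z_*\approx w/2+(0,0,\rho U/s),$$
and the right side is orthogonal to $\mathcal T_d$. Also $\mathsf G_\pi\hat y\perp\mathcal T_d$ and $\hat y-z_*\in\mathcal T_d$. Thus
$$\langle\hat y-z_*,\mathsf G_\pi(\hat y-z_*)\rangle=o(1)\,\|\hat y-z_*\| .$$
Since $\mathsf G_\pi\succeq(2b)^{-1}\mathsf I$, it follows that $\hat y\approx z_*$.

This holds for every choice of minimizing pairs. In the notation of Lemma 4.1, (4.5) gives
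$$\frac{\lambda}{\langle y,\mathsf Fy\rangle}\to\frac{s^3/4+\rho^2b}{s+\rho^2b}.$$
The right side tends to $s^2/4=\beta(\kappa)$ as $\rho\to0$. Choose $\rho$ small, go far enough along the sequence, and apply Lemma 4.1. □

### 4.3. Rank four

The size $R$ in Theorem 4.3 depends on $\kappa$ and $\delta$ and may be very large. The order $\kappa^4$, however, needs only two pairs of nearly collinear columns in $A$.

**PROPOSITION 4.4.** *For every $\kappa\ge4$, the conclusion of Theorem 4.3 holds with $R=4$ and with $\kappa^4/64$ in place of $\beta(\kappa)-\delta$.*

*Proof.* Let $\Theta$ be the permutation matrix that interchanges $1\leftrightarrow3$ and $2\leftrightarrow4$. Take $A=\kappa^{\Theta/2}$, $\Sigma=\operatorname{diag}(1,1,-1,-1)$, $\Sigma'=\operatorname{diag}(1,-1,1,-1)$, and $d_i$ as in (4.6).

Consider the members of $\mathcal S$ whose entries $(1,3)$ and $(2,4)$ vanish. This subspace is invariant under $\mathsf F$ and every $\mathsf G_\pi$, and $\mathcal T_d$ splits along it. We identify it with the $2\times2$ submatrices in rows $\{1,3\}$ and columns $\{2,4\}$. This changes all norms by a common factor. On this subspace $\mathsf F=\mathsf M$. Put
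$$u=\tfrac12\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad v=\tfrac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad y=(b^{-1}u,-bv,u).$$
Then $\mathsf Mu=bu$, $\mathsf Mv=b^{-1}v$, and $\mathsf M$ is the identity on the complement of $\operatorname{span}_{\mathbb C}(u,v)$. Also $\langle y,\mathsf Fy\rangle=s+b$.

Let $x\mapsto x'$ denote conjugation by $\Sigma$, so that $u'=v$. The relevant part of $\mathcal T_d$ is $\{(x,x',0)\}$. For a fixed ordering, the normal equations give
$$\hat y=(\mathsf G_\pi^{-1}x,\,-\mathsf G_\pi^{-1}x',\,u),\qquad(\mathsf S+\mathsf J_\pi\mathsf S\mathsf J_\pi)x=su,\qquad\mathsf S=\mathsf M+\mathsf M^{-1}.$$
The minimum value is $r_\pi=s\langle x,u\rangle+\langle u,\mathsf G_\pi u\rangle$. Up to an irrelevant overall sign of $\mathsf J_\pi$, there are three cases.

If the pairs $\{1,3\}$ and $\{2,4\}$ are separated in $\pi$, then $\mathsf J_\pi$ is the identity. Here $r_\pi=(s+b)/2>s-2$.

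If they are nested, then $\mathsf J_\pi$ negates one row or one column. Here $x=su/(s+2)$, and again $r_\pi>s-2$.

If they interlace, then $\mathsf J_\pi$ negates one entry. Choose $\tau=\pm1$ so that $u_+=u+\tau v$ vanishes at that entry, and put $u_-=u-\tau v$. Then $\mathsf J_\pi u_+=u_+$ and $\mathsf J_\pi u_-\perp u,v$. Hence
$$x=\frac14u_++\frac{s}{2(s+2)}u_- .$$
For $B=\frac43(u-\frac12\mathsf J_\pi u)$, both $u-B$ and $\mathsf J_\pi B$ are orthogonal to $u$. So (2.3) gives $\langle u,\mathsf G_\pi u\rangle\le\frac13+\frac43$. Therefore $r_\pi\le\frac34s+\frac53<s-2$, because $s>16$.

Only interlacing orderings are thus optimal. For these, $x+\tau x'=u_+/2$, and
$$\langle\hat y_1-\tau\hat y_2,u\rangle=\tfrac12\langle\mathsf M^{-1}u_+,\,u+\mathsf J_\pi u\rangle=\frac s4+\frac1{2b}.$$
It follows that
$$\langle\hat y,\mathsf F\hat y\rangle\ge b\big(\langle\hat y_1,u\rangle^2+\langle\hat y_2,u\rangle^2\big)\ge bs^2/32 .$$
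Hence $\lambda/(s+b)>b^2/64$, and Lemma 4.1 completes the proof. □

## 5. SGSD with symmetric noise

The perturbations in section 4 are adversarial. We now show that random noise causes an error that additional slices do not remove. Inconsistency in models with a growing number of nuisance parameters goes back to [8].

Let $\star=T$ and
$$X_k=AD_k(C)A^T+\frac\nu2\,(E_k+E_k^T),\qquad k=1,\dots,K.\tag{5.1}$$
Here $A$ is nonsingular and $\nu>0$. The rows of $C$ are independent and identically distributed with positive definite second moment matrix $\Omega$. The $E_k$ have independent standard circular Gaussian entries, independent of $C$. We will need the following lemma.

**LEMMA 5.1.** *Let $W$ be a stationary point of $p(W)=\|\operatorname{low}(W)\|^2$ on the unitary group. If the leading principal minors of $W$ are nonzero, then $W$ is diagonal.*

*Proof.* Write $W=N+T$ with $N=\operatorname{low}(W)$. Stationarity means that $NW^H$ is Hermitian. Then $NT^H$ is Hermitian and strictly lower triangular, so $NT^H=0$.

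Suppose that the first $r$ rows of $N$ vanish, as they do for $r=1$. The leading $r\times r$ block $T_r$ of $T$ then equals that of $W$ and is nonsingular. Row $r+1$ of $N$ has the form $(x,0)$ with $xT_r^H=0$, so it vanishes too. Thus $W$ is triangular and unitary, hence diagonal. □

**THEOREM 5.2.** *In the model (5.1), the following statements hold with probability one as $K\to\infty$.*

1. *Any matrices $A_K$ with $f(A_K)\le f(A)$ converge to $A$ up to column permutation and scaling.*
2. *Suppose that the columns of $A$ are not pairwise orthogonal, and let $\nu>0$ be arbitrary. Then no accumulation point of minimizers of $g$ is compatible with a column permutation of $A$. In particular, SGSD-LU is inconsistent.*
3. *Suppose that $(A,\Omega)$ lies outside a certain set of measure zero and that $0<\nu<\nu_0(A,\Omega)$. Then no accumulation point of the first Schur vector $q_1$ is proportional to a column of $A$. Hence all adapted estimates with $h\ge1$, including the partially symmetric SGSD2-CP and SGSD3-CP estimates, are inconsistent.*

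*Proof.* Regard the slices as vectors in the complex space of symmetric matrices. Their empirical second moment operator converges almost surely to $\mathsf S_0+\nu^2\mathsf I$. The range of $\mathsf S_0$ is $\operatorname{span}\{a_ra_r^T\}$.

(1) Let $\mathsf P_K$ be the orthogonal projector onto the corresponding span for $A_K$. Its rank is at most $R$. The inequality $f(A_K)\le f(A)$ gives
$$\operatorname{tr}(\mathsf P_K\mathsf S_0)+R\nu^2\ge\operatorname{tr}\mathsf S_0+R\nu^2-o(1).$$
Thus $(\mathsf I-\mathsf P_K)a_ra_r^T\to0$ for every $r$. Apply Lemma 3.1(a) to the tensor with slices $a_ra_r^T$.

(2) For unit vectors $q$ and $z$, the variance of $q^H(E_k+E_k^T)z^*/2$ is $(1+|q^Hz|^2)/2$. Hence, uniformly in $(Q,Z)$,
$$\frac1K\,g(Q,Z)\to g_0(Q,Z)+\frac{\nu^2}2\,p(Q^HZ)+\frac{\nu^2R(R-1)}4 .\tag{5.2}$$
Here $g_0$ is the SGSD residual of an exact tensor (3.1) whose third factor matrix has Gram matrix $\Omega$. Accumulation points of minimizers of $g$ minimize the right side of (5.2).

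Suppose that such a point is compatible with $AP_\pi$. Then $g_0$ attains its minimum value zero there, so $Q^HZ$ is stationary for $p$. The pair is regular, so $Q^HZ$ is diagonal by Lemma 5.1. The matrix $Q^HAP_\pi$ is then both upper and lower triangular. So the columns of $A$ are orthogonal, a contradiction.

(3) As $\nu\to0$, minimizers of the limit (5.2) approach pairs compatible with some $AP_\pi$, by Lemma 3.1(b). There are finitely many orderings, so after relabeling it suffices to treat the natural one.

In the coordinates $A(I+\Delta)$, the functions $g_0$ and $p$ are real analytic. The Hessian of $g_0$ at $\Delta=0$ is positive definite, by Lemma 2.1 and the injectivity of $\mathsf L$. By the implicit function theorem, the minimizer is
$$\Delta=\nu^2\Delta_1+O(\nu^4),\qquad\Delta_1=-\tfrac12(\nabla^2g_0)^{-1}\nabla p .$$
The vector $q_1$ is proportional to $A(I+\Delta)e_1$. The claim therefore holds for small $\nu$ whenever $\Delta_1e_1\ne0$.

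Now $\Delta_1e_1$ is real analytic on the connected set of pairs $(A,\Omega)$. Its zero set has measure zero as soon as one example makes it nonzero. At $A=\Omega=I$ we have $g_0=\|\Delta\|^2+O(\|\Delta\|^3)$. Linearizing the QR and QL factorizations of $I+B$ shows that the compatible pair has
$$p=\sum_{i>j}|b_{ij}+b_{ji}^*|^2+O(\|B\|^3).$$
For $\Omega=I$ and $A=I+\tau(e_1e_2^T+e_2e_1^T)$, it follows that
$$\Delta_1=-\tau(e_1e_2^T+e_2e_1^T)+O(\tau^2).$$
Its first column is nonzero for small real $\tau\ne0$. □

If $\nu$ is known, (5.2) shows that subtracting $K\nu^2p(Q^HZ)/2$ from $g$ makes SGSD-LU consistent. The bias term is absent for unsymmetrized white noise. It is also absent for $\star=H$ with noise $(E_k+E_k^H)/2$. In both cases the variance of a transformed entry does not depend on $(Q,Z)$.

## 6. Conclusion

For a partially symmetric tensor with square slices, a regular pair of Schur matrices already determines a factor matrix, through one LU factorization. Near an exact CPD with a nonsingular factor matrix and $k(C)\ge2$, this matrix fits the data within the factor $(\kappa^2+\kappa^{-2})^2/4+o(1)$ of the optimum.

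Over all sizes, no computation of the triangular factors in SGSD2-CP or SGSD3-CP can lower this worst-case constant. Under white complex symmetric noise, the least-squares Schur vectors are moreover inconsistent whenever the factor columns are not orthogonal. Removing either limitation requires changing the first stage, or moving $Q$ and $Z$ afterwards.

We have not determined the sharp constant for a fixed $R$, or for well-conditioned third factor matrices.

## REFERENCES

[1] W. N. Anderson and R. J. Duffin, *Series and Parallel Addition of Matrices*, J. Math. Anal. Appl., 26 (1969), pp. 576–594.

[2] C. Beltrán, P. Breiding and N. Vannieuwenhoven, *Pencil-Based Algorithms for Tensor Rank Decomposition Are Not Stable*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 739–773.

[3] P. Bloomfield and G. S. Watson, *The Inefficiency of Least Squares*, Biometrika, 62 (1975), pp. 121–128.

[4] N. Colombo and N. Vlassis, *Approximate Joint Matrix Triangularization*, arXiv:1607.00514, 2016.

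[5] L. De Lathauwer, B. De Moor and J. Vandewalle, *Computation of the Canonical Decomposition by Means of a Simultaneous Generalized Schur Decomposition*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 295–327.

[6] E. Evert, M. Vandecappelle and L. De Lathauwer, *Canonical Polyadic Decomposition via the Generalized Schur Decomposition*, arXiv:2202.11414, 2022.

[7] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[8] J. Neyman and E. L. Scott, *Consistent Estimates Based on Partially Consistent Observations*, Econometrica, 16 (1948), pp. 1–32.

[9] M. Sørensen, L. De Lathauwer, P. Comon, S. Icart and L. Deneire, *Simultaneous Generalized Schur Decomposition Methods for Computing the Canonical Polyadic Decomposition*, manuscript.

[10] A.-J. van der Veen and A. Paulraj, *An Analytical Constant Modulus Algorithm*, IEEE Trans. Signal Process., 44 (1996), pp. 1136–1155.
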